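\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lessapprox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\flux}{flux}

\title{Embedding the Diffusion Distance: Optimal Distortion in Whitney's Theorem for Surfaces and Three-Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sketch of the heat kernel embeds a closed $d$-manifold in $\R^k$ once $k\ge 2d+1$. We study how much an embedding in such a fixed dimension must distort the diffusion distance. On a manifold of bounded geometry and volume $V$, we show that the sketch has distortion at least $V^{2/(k-2d)-o(1)}$.

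For orientable manifolds with $d\ge3$, we construct an embedding with distortion $V^{1/(k-d+1)+o(1)}$. This improves the exponent $1/(k-d)$ in the quantitative Whitney theorem of Gromov and Guth, which is optimal for simplicial complexes.

We also prove that random hyperbolic surfaces require distortion $V^{1/(k-2)-o(1)}$ when $k\ge7$. For these $k$, the optimal exponent is therefore $1/(k-2)$ both for surfaces and for orientable three-manifolds.
\end{abstract}

\section{Introduction}

When data lies on a manifold of dimension $d$, one hopes to describe it with a number of coordinates that depends on $d$ alone. Whitney's theorem says that $2d+1$ coordinates are enough to tell the points apart. Tasks such as clustering need more than this, since they fail if distant points receive nearly equal coordinates. The useful measure of an embedding is its \emph{distortion}, the ratio between the largest and smallest factors by which it stretches distances.

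This paper concerns the distortion of the diffusion distance of Coifman and Lafon \cite{CL}. Diffusion maps represent this distance by eigenfunctions of the Laplacian. The known bounds on the number of eigenfunctions needed for an embedding depend on the volume \cite{Bates,Portegies}, and a long flat torus shows that they must. Gilbert and O'Neill \cite{GO} proposed to use instead the map
\begin{equation}\label{eq:sketch}
h^k(x)=\frac1{\sqrt k}(f_1(x),\ldots,f_k(x)),
\end{equation}
where the $f_i$ are independent Gaussian processes whose covariance is the heat kernel. Maps of this form were introduced in \cite{AKTW}, and they are almost surely embeddings for $k\ge2d+1$. The convergence theorem of \cite{GO} bounds an additive error as $k$ grows, while the experiments there measure distortion for small $k$. This leaves open how large the distortion is for fixed $k$, and how small it could be.

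Consider a manifold of bounded geometry and volume $V$. Random projections give distortion near one in a dimension that grows like $\log V$, and such growth is necessary \cite{BW,ITS}. For fixed $k$ we should therefore expect a power of $V$, and the problem is to find the exponent. We show in Proposition \ref{prop:sketch} that the exponent of \eqref{eq:sketch} is at least $2/(k-2d)$.

The best exponent previously available comes from quantitative topology. Extending a theorem of Kolmogorov and Barzdin on graphs \cite{KB}, Gromov and Guth \cite{GG} embedded every $d$-complex of bounded degree with $V$ simplices in a ball of radius $V^{1/(k-d)+\eps}$, with disjoint simplices a unit distance apart. They also showed that the exponent $1/(k-d)$ is optimal for complexes. Manin and Weinberger \cite{MW} proved a version for smooth manifolds with the same exponent; see also \cite{Portnoy} for maps of complexes with bounded overlap. For manifolds containing expander graphs, the argument of \cite{KB} gives the lower bound $1/(k-1)$.

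Let $\alpha(d,k)$ be the infimum of those $\alpha$ for which every orientable $d$-manifold of bounded geometry embeds in $\R^k$ with distortion $O(V^\alpha)$. Our main results, Theorems \ref{thm:upper} and \ref{thm:lower}, give
\begin{equation*}
\frac1{k-2}\le\alpha(d,k)\le\frac1{k-d+1}\qquad(d\ge3,\ k\ge2d+1)
\end{equation*}
and
\begin{equation*}
\alpha(2,k)=\alpha(3,k)=\frac1{k-2}\qquad(k\ge7).
\end{equation*}
Thus the Gromov--Guth exponent is sharp for surfaces in this range, and it is not sharp for orientable manifolds of any higher dimension. For a three-manifold in $\R^7$, the sketch has exponent at least $2$, the method of \cite{GG} gives $1/4$, and the optimal exponent is $1/5$. We do not determine $\alpha(d,k)$ for $d\ge4$, or for $d=2$ and $k=5,6$.

The upper bound rests on the following idea. If the vertices of a triangulation are placed at random in a ball of radius $R$, each $d$-simplex occupies about $R^d$ unit cubes, which forces $VR^d\lesssim R^k$. In a manifold, two simplices with the same image and opposite orientations can be cancelled along a path joining them, as in the proof of Hopf's degree theorem. After cancellation each simplex occupies only about $R^{d-1}$ cubes. We arrange for almost everything to cancel along paths of low congestion, using R\"acke's decomposition of networks \cite{Racke}. Tubes were used in a related way by Guth \cite{Guth} to build maps that contract volumes.

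Cancellation fails on surfaces, and the lower bound shows that nothing can replace it. An embedding that is too efficient would cut the surface along fairly short curves into pieces of small genus. We show that a random surface has no such decomposition. This develops the volume argument of Guth, Parlier, and Young \cite{GPY} for pants decompositions. A related obstruction for three-manifolds, namely large fibers for maps to the plane, was found by Zung \cite{Zung}.

In Section \ref{sec:theory}, we describe the diffusion distance up to constants, analyze the sketch, and state the main theorems. Section \ref{sec:discrete} solves the cancellation problem on a triangulation. Section \ref{sec:algorithm} turns that solution into an embedding, and Section \ref{sec:lower} proves the lower bound.

\section{Distortion of the Diffusion Distance}\label{sec:theory}

\subsection{Manifolds of Bounded Geometry}

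Throughout, $M$ is a closed, connected Riemannian manifold of dimension $d\ge2$ and volume $V$, and $k\ge2d+1$. We assume that $M$ has \emph{bounded geometry}: its sectional curvatures lie in $[-1,1]$ and its injectivity radius is at least $1$. Constants $c,C>0$ depend only on $d$, $k$, and the small parameters fixed in a given statement.

Let $H_t(x,y)$ be the kernel of the heat semigroup $e^{t\Delta}$. The diffusion distance at time $1$ is
\begin{equation*}
D(x,y)=\|H_1(x,\cdot)-H_1(y,\cdot)\|_{L^2(M)}.
\end{equation*}
A time $t<1$ reduces to this case by rescaling the metric, which replaces $V$ by $Vt^{-d/2}$. The distortion of $F:M\to\R^k$ is
\begin{equation*}
L(F)=\sup_{x\ne y}\frac{|F(x)-F(y)|}{D(x,y)}\Big/\inf_{x\ne y}\frac{|F(x)-F(y)|}{D(x,y)}.
\end{equation*}
We write $\rho(x,y)=\min(\dist(x,y),1)$ and $\|w\|_{C^1}=\|w\|_\infty+\|\nabla w\|_\infty$.

\begin{lemma}\label{lem:test}
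Let $\mu$ be a finitely supported signed measure with $|\mu(w)|\le m\|w\|_{C^1}$ for all smooth $w$. Then $\|e^\Delta\mu\|_2\le Cm$. If in addition $\mu(u)\ge c_1m$ for some smooth $u$ with $\|u\|_2+\|\Delta u\|_\infty\le1$, then $\|e^\Delta\mu\|_2\ge c_2m$, where $c_2>0$ depends only on $c_1$ and $d$.
\end{lemma}

\begin{proof}
For $0<s\le1$ we have the standard estimates $H_s\le Cs^{-d/2}$ and $\|\nabla e^{s\Delta}w\|_\infty\le Cs^{-1/2}\|w\|_\infty$ \cite{LY,BGL}. They give $\|e^{s\Delta}w\|_{C^1}\le C_s\|w\|_2$, so $\|e^{s\Delta}\mu\|_2\le C_sm$ by duality.

They also give $\|e^{s\Delta}u-u\|_{C^1}\le C\sqrt s\,\|\Delta u\|_\infty$. Hence $\|e^{s\Delta}\mu\|_2\ge\mu(e^{s\Delta}u)\ge c_1m/2$ for a small $s$ depending only on $c_1$ and $d$. By the spectral theorem, $t\mapsto\|e^{t\Delta}\mu\|_2$ is log-convex. The upper bound at time $s/2$ and the lower bound at time $s$ therefore imply the lower bound at time $1$.
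\end{proof}

\begin{proposition}\label{prop:D}
For all $x,y\in M$, we have $c\rho(x,y)\le D(x,y)\le C\rho(x,y)$.
\end{proposition}

\begin{proof}
Fix a smooth nonincreasing function $\psi$ which is $1$ near $0$, vanishes beyond $9/10$, and has negative derivative on $[1/4,3/4]$. If $\dist(x,y)\le1/2$, extend the geodesic from $y$ to $x$ by length $1/4$ to a point $z$. Otherwise let $z=x$. The function $u=\psi(\dist(z,\cdot))$ is supported in $B(x,2)$ and satisfies $u(x)-u(y)\ge c\rho(x,y)$. By comparison geometry, $\|u\|_2+\|\Delta u\|_\infty\le C$. Apply Lemma \ref{lem:test} to $\delta_x-\delta_y$ with $m=2\rho(x,y)$.
\end{proof}

We may therefore measure distortion with respect to $\rho$.

\subsection{Challenges of Gaussian Process Embeddings}

Let $f$ be the mean-zero Gaussian process with covariance $H_2$, and define $h^k$ by \eqref{eq:sketch}. The variance of $\mu(f)$ is $\|e^\Delta\mu\|_2^2$, so $\E|h^k(x)-h^k(y)|^2=D(x,y)^2$. Each distance is thus correct on average. However, there are about $V^2$ pairs of unit balls, and some pair will nearly collide.

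\begin{proposition}\label{prop:sketch}
For every $\eps>0$, the probability that $L(h^k)\ge V^{2/(k-2d)-\eps}$ tends to $1$ as $V\to\infty$, uniformly in $M$.
\end{proposition}

\begin{proof}
Call $(x,y)$ \emph{far} if $\dist(x,y)\ge10$. For two far pairs, let $r$ be the minimum of $1/2$ and the Hausdorff distance between $\{x,y\}$ and $\{x',y'\}$. We claim that
\begin{equation}\label{eq:condvar}
\operatorname{Var}\big(f(x')-f(y')\mid f(x)-f(y)\big)\ge cr^2.
\end{equation}
The left side is $\|e^\Delta\mu\|_2^2$ for $\mu=\delta_{x'}-\delta_{y'}-a(\delta_x-\delta_y)$, where $|a|\le C$ by Proposition \ref{prop:D}. If $r=1/2$, then one of $x',y'$ is at distance at least $1/2$ from the other three points, and we apply Lemma \ref{lem:test} with a bump function there. Otherwise we may assume $\dist(x,x')=r\ge\dist(y,y')$, and we take $m=C(r+|1-a|)$. A bump equal to $1$ on $B(x,1/2)$ has $\mu$-integral $1-a$. The function from Proposition \ref{prop:D} for the pair $(x',x)$ has $\mu$-integral at least $cr-|1-a|$. A linear combination of the two proves \eqref{eq:condvar}.

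We may assume $\eps$ is small, so that $\delta=V^{-2/(k-2d)+\eps/2}\to0$. Let $Z$ be the measure of the set of far pairs with $|h^k(x)-h^k(y)|\le\delta$. Then $\E Z$ is comparable to $V^2\delta^k$. By \eqref{eq:condvar}, two given pairs both lie in this set with probability at most $C\delta^k\min(1,\delta/r)^k$.

Quadruples with $r<1/2$ therefore contribute at most $CV^2\delta^{k+2d}=o((\E Z)^2)$ to $\E Z^2$. Since $\int H_2(x,\cdot)=1$, the quadruples for which $H_2$ exceeds $V^{-1/2}$ somewhere on $\{x,y\}\times\{x',y'\}$ have measure at most $4V^{7/2}$. Those with $r=1/2$ again contribute $o((\E Z)^2)$. For all other quadruples, the two increments have correlation $o(1)$, and the joint probability is $1+o(1)$ times the product of the probabilities.

By Chebyshev's inequality, $Z>0$ with probability tending to $1$. Also, a fixed far pair is mapped at least $V^{-\eps/4}$ apart with probability tending to $1$. Comparing the two pairs proves the proposition.
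\end{proof}

\subsection{Optimal Distortion}

We now allow arbitrary maps into $\R^k$.

\begin{theorem}\label{thm:upper}
Let $d\ge3$, $k\ge2d+1$, and $\eps>0$. If $M$ is orientable, then there is an embedding $F:M\to\R^k$ with
\begin{equation*}
L(F)\le CV^{\frac1{k-d+1}+\eps}.
\end{equation*}
\end{theorem}

The proof uses only a triangulation of $M$ of bounded degree. After rescaling, disjoint simplices are a unit distance apart in a ball of radius $CV^{1/(k-d+1)+\eps}$. The theorem thus also improves the bound of \cite{GG}, in its original form, for closed orientable triangulated manifolds of dimension at least three. At the end of Section \ref{sec:algorithm} we recover the Gromov--Guth bound $L(F)\le CV^{1/(k-d)+\eps}$ for all $M$, including surfaces.

\begin{theorem}\label{thm:lower}
Let $k\ge7$ and $0<\delta<1$. For every sufficiently large $g$, there is a closed orientable hyperbolic surface $\Sigma$ of genus $g$ and injectivity radius at least $1$ such that every $F:\Sigma\to\R^k$ satisfies
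\begin{equation*}
L(F)\ge cg^{\frac{1-\delta}{k-2}}.
\end{equation*}
The same bound holds for the $d$-manifold $\Sigma\times(\R/2\Z)^{d-2}$.
\end{theorem}

The volumes of these manifolds are comparable to $g$, so the two theorems give the bounds on $\alpha(d,k)$ stated in the introduction.

\section{Discretization and Cancellation of Simplices}\label{sec:discrete}

A manifold of bounded geometry has a triangulation $X$ of bounded degree which is uniformly bi-Lipschitz to $M$ when its simplices are taken to be regular of unit size (see \cite{BDG,MW}). It has at most $CV$ simplices. If $b(x)=(b_v(x))_v$ is the vector of barycentric coordinates of $x$, then $|b(x)-b(y)|$ is comparable to $\rho(x,y)$.

Fix $0<\eps<1$, and replace $V$ by $\max(V,3)$. In this section and the next, $A\la B$ means $A\le CV^{C_0\eps}B$, where $C_0$ depends only on $d$ and $k$, while $C$ may also depend on $\eps$. We assume that $M$ is oriented and $d\ge3$, and we set
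\begin{equation*}
R=V^{1/(k-d+1)}.
\end{equation*}
It suffices to construct $F$ with $L(F)\la R$.

\subsection{Probabilistic Tools}

We use the Lov\'asz local lemma in the following form \cite{AS}. Consider finitely many events determined by independent variables. If each has probability at most $p$ and shares variables with at most $q$ others, and if $ep(q+1)\le1$, then with positive probability none occurs. We also need a standard tail bound.

\begin{lemma}\label{lem:tail}
Consider finitely many events, each determined by at most $r$ members of a family of independent variables, whose probabilities sum to at most $\mu$. Divide the events into groups so that each variable is used by at most $q$ groups. For every integer $u\ge1$, the probability that at least $rqu$ groups contain an event that occurs is at most $\mu^u/u!$.
\end{lemma}

\begin{proof}
Choose an event that occurs, discard its group and all groups that use one of its variables, and repeat. This produces $u$ occurring events with disjoint sets of variables. Such events are independent, and a union bound finishes the proof.
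\end{proof}

If $r,q,\mu\la1$, we may take $u\la1$ and make this probability smaller than any prescribed power of $1/V$. When no groups are specified, each event forms its own group.

The events will concern random simplices. Let the points $p_a$ be independent and uniform in the unit ball or unit cube of $\R^n$, and let $s\ge1$. Suppose each of $y_0,\ldots,y_j$ is the sum of some $sp_a$ and a fixed vector of length at most $s$. Then, for every $z\in\R^n$,
\begin{equation}\label{eq:hit}
\mathbb P\big(\dist(z,\operatorname{conv}(y_0,\ldots,y_j))\le3n\big)\le C(j,n)\,s^{j-n}.
\end{equation}
Indeed, it suffices to test a net of $Cs^j$ convex combinations. Each gives weight at least $1/(j+1)$ to some $sp_a$, so it has density at most $Cs^{-n}$.

\subsection{Sparse Fillings}

Fix an infinite set of \emph{colors} containing the vertices of $X$. A \emph{chain} is a finite simplicial chain in the full simplex on this set, with integer coefficients unless stated otherwise. Its \emph{size} $|z|$ is the sum of the absolute values of its coefficients. Its \emph{degree} $\deg z$ is the maximum, over all colors, of the same sum restricted to the simplices containing that color.

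Any cycle can be filled by a cone, but the apex then has large degree. The next lemma avoids this. It combines the random placement of \cite{GG} with a rounding argument from \cite{CDMW}.

\begin{lemma}\label{lem:fill}
Let $1\le j\le d$, and let $z$ be a $j$-cycle with $\deg z\la1$ and $|z|\la V$. There is a chain $w$ with $\partial w=z$, $\deg w\la1$, and $|w|\la|z|$. It uses only the colors of $z$ and new colors.
\end{lemma}

\begin{proof}
Assume $z\ne0$. Let $\nu=\lceil1/\eps\rceil$ and $m=\lceil|z|^{1/\nu}\rceil$, so that $m\la1$ and $|z|\le m^\nu\le C|z|$. The new colors are the points of $\{0,\ldots,m-1\}^\nu$. Let $K_r$ be the complex of those simplices on the new colors whose vertices differ by at most $1$ in every coordinate outside some set of $r$ coordinates. Each vertex lies in $\la1$ simplices of $K_2$ of dimension at most $j+2$.

We first move $z$ into $K_0$. Place its colors at independent uniform points of $[0,m)^\nu$ and extend affinely. By \eqref{eq:hit} and Lemma \ref{lem:tail}, we can arrange that each unit lattice cube meets $\la1$ simplices of $z$. Subdivide barycentrically until all images have diameter at most $1$. This divides each simplex into $\la1$ parts. Rounding the vertices down defines a chain map $\gamma$ into $K_0$.

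By induction on dimension, define $h\sigma$ to be the cone from a vertex of $\sigma$ over the cycle $\sigma-\gamma\sigma-h\partial\sigma$. Then $|h\sigma|\la1$, and $h\sigma$ uses only vertices of $\sigma$ and corners of cubes met by $\sigma$. Thus $z-\gamma z=\partial hz$, where $hz$ and $\gamma z$ both have degree $\la1$.

It remains to fill $y=\gamma z$. Given a new color $u$, let $\pi_i$ replace the first $i$ coordinates of a color by those of $u$. Then $\pi_0$ is the identity and $\pi_\nu$ is constant. Summing the prism operators between $\pi_i$ and $\pi_{i-1}$ gives an operator $\Pi_u$ from chains of $K_r$ to chains of $K_{r+1}$, which fills every cycle of positive dimension.

Let $\bar w$ be the average of $\Pi_uy$ over $u$. Given a color $x$, there are $m^i$ colors $v$ for which $\pi_iv=x$ is possible, and for each of them it has probability $m^{-i}$. Hence the real chain $\bar w$ has degree at most $C\deg y$.

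Finally, fix one $u$. The real cycle $\bar w-\Pi_uy$ lies in $K_1$, so it equals $\partial\zeta$ for a real chain $\zeta$ in $K_2$. Round the coefficients of $\zeta$ down, and set
\begin{equation*}
w_1=\Pi_uy+\partial\lfloor\zeta\rfloor=\bar w-\partial(\zeta-\lfloor\zeta\rfloor).
\end{equation*}
The first expression shows that $w_1$ is an integer filling of $y$. The second shows that $\deg w_1\la1$. Take $w=hz+w_1$. It uses at most $C|z|$ colors, so $|w|\la|z|$.
\end{proof}

\subsection{Routing the Cancellations}

Let $G$ be the dual graph of $X$. Its vertices are the $d$-simplices, oriented by $M$, and its edges are the $(d-1)$-simplices.

A \emph{network} consists of finitely many \emph{nodes} and \emph{strings}. Each node is located at a vertex of $G$. Each string $T$ runs from one node to another along a simple path in $G$, possibly of length zero, and \emph{carries} an oriented $d$-simplex $\sigma_T$ of colors. The \emph{outflow} of a node is the sum of the simplices carried away from it, minus the sum of those carried to it.

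\begin{proposition}\label{prop:network}
There is a network with the following properties.
\begin{enumerate}
\item At each $d$-simplex $\tau$ of $X$ there is a distinguished node with outflow $\tau$. The outflow of every other node is a cycle.
\item Each node is an end of at most $d+2$ strings, and each color belongs to $\la1$ strings.
\item Each $d$-simplex of $X$ lies on the paths of $\la1$ strings.
\end{enumerate}
\end{proposition}

To prove Proposition \ref{prop:network}, we use R\"acke's theorem, combined with randomized rounding of flows to paths. For a set $S$ of vertices of a graph, let $\delta S$ be the set of edges leaving $S$.

\begin{theorem}\cite{Racke,RT}\label{thm:Racke}
Every connected graph with $n\ge2$ vertices has a rooted tree of vertex sets, called clusters, of depth $O(\log n)$, with the following properties. The root is the whole vertex set, the children of a cluster partition it, and the leaves are singletons. Suppose that $\kappa\ge1$ and that each cluster $S$ separates at most $\kappa|\delta S|$ pairs from a given list of pairs of vertices. Then the pairs can be joined by simple paths which use each edge $O(\kappa\log^3n)$ times.
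\end{theorem}

\begin{proof}[Proof of Proposition \ref{prop:network}]
Apply Theorem \ref{thm:Racke} to $G$. For a cluster $S$, let $[S]$ be the sum of its simplices. Since $M$ is an oriented manifold, $\partial[S]$ is a cycle of size $|\delta S|$ and bounded degree.

Choose a chain $c_S$ with $\partial c_S=\partial[S]$ as follows. For a leaf $\{\tau\}$ take $\tau$, for the root take $0$, and otherwise use Lemma \ref{lem:fill}. If $S$ has children $S'$, then $\sum_{S'}c_{S'}-c_S$ is a cycle of degree $\la1$. A second use of the lemma gives a chain $w_S$ with
\begin{equation}\label{eq:identity}
\sum_{S'}c_{S'}-c_S-\partial w_S=0,\qquad \deg w_S\la1,\qquad |w_S|\la\sum_{S'}|\delta S'|.
\end{equation}
Each use of the lemma has its own new colors.

Write each $c_S$ and $w_S$ as a sum of oriented simplices with coefficient $1$, and create a node for each summand. Assign the nodes of $c_S$ evenly to the edges of $\delta S$, and locate each node at the endpoint of its edge in $S$. Likewise, assign the nodes of $w_S$ evenly to the pairs $(S',e)$ with $e\in\delta S'$, and locate each at the endpoint of $e$ in $S'$. In both cases an edge receives $\la1$ nodes.

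Expand the first equation in \eqref{eq:identity} without cancelling. Its terms can be matched in pairs $\sigma,-\sigma$. For each pair, create a string carrying $\sigma$ from the node that contributed $\sigma$ to the node that contributed $-\sigma$.

The node of a leaf $\{\tau\}$ has outflow $\tau$. Any other node of a chain $c_S$ occurs in two equations with opposite signs, so its outflow is zero. A node $\omega$ of $w_S$ has outflow $-\partial\omega$. This proves the first property. The second follows from the degree bounds, since each color occurs in $O(\log V)$ equations.

It remains to choose the paths. A string created for $S$ has both ends in $S$. It can therefore be separated by a cluster $S_0$ only if $S_0$ lies in a child $S'$ of $S$. In that case, its end in $S_0$ was assigned to an edge that leaves $S'$ from a vertex of $S_0$, and this edge belongs to $\delta S_0$. Summing over the $O(\log V)$ ancestors $S$, we find that $S_0$ separates $\la|\delta S_0|$ strings. Theorem \ref{thm:Racke} gives paths that use each edge $\la1$ times. Since $\la1$ nodes are located at each vertex, the third property follows.
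\end{proof}

The paths have total length $\la V$. We delete all strings whose paths are longer than $R$, and call the nodes at their ends \emph{defective}. There are $\la V/R$ defective nodes.

\section{Algorithm}\label{sec:algorithm}

The embedding is produced by Algorithm \ref{alg:main}. The four subsections below explain its last four steps.

\begin{algorithm}
\caption{Embedding by cancellation and local sketching}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} Oriented triangulation $X$, dimension $k\ge2d+1$, parameter $\eps>0$
\STATE Build the network of Proposition \ref{prop:network} and delete the strings longer than $R$.
\STATE Draw the strings in $M$ and subdivide $X$ finely enough to separate them.
\STATE Map each small simplex into a skeleton of the simplex of colors.
\STATE Place the colors at random in $\R^k$ to obtain a map $F_0$.
\STATE \textbf{Return} $F$, the sum of $F_0$ and a local sketch.
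\end{algorithmic}
\end{algorithm}

\subsection{Drawing the Strings}

Give each node a uniformly random point of its $d$-simplex. Whenever a string crosses a $(d-1)$-simplex, give the crossing a uniformly random point of that face. Make all these choices independently, and join consecutive points of each string by segments.

Consider two segments in the same $d$-simplex with no common endpoint. Their distance is at least a constant times the three-dimensional volume spanned by their endpoints. The square of this volume is one of finitely many polynomials in the endpoints. It is not identically zero, because $d\ge3$ and the two endpoints of a segment are not confined to the same facet. The distance is therefore less than $\delta$ with probability at most $C\delta^{c}$, where $c$ depends only on $d$.

Each $d$-simplex contains $\la1$ segments and shares variables only with its $d+1$ neighbors. By the local lemma, we can keep all such pairs of segments at distance at least $\delta$, with $1/\delta\la1$.

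Subdivide $X$ barycentrically until all diameters are less than $\delta$. Call the result $X'$, and call its $d$-simplices \emph{small}. Each simplex of $X$ contains $\la1$ small simplices, whose barycentric coordinates have Lipschitz constants $\la1$. Almost surely, the nodes are interior to small simplices and the strings miss the $(d-2)$-skeleton of $X'$.

Any two segments that meet the same small simplex share an endpoint, so a small simplex meets at most $C$ strings. Moreover, if $\tau'\subset\tau$ meets a string with no end located at $\tau$, then it meets no other string.

Order the vertices of $X$ and send the barycenter of each face to the last vertex of that face. Repeating this for each subdivision gives a simplicial map $\phi:X'\to X$. Each $\tau$ contains exactly one small simplex $\tau'$ with $\phi_\#\tau'=\tau$, and all others have $\phi_\#\tau'=0$. Draw a generic segment from this small simplex to the distinguished node of $\tau$, and let it carry $\tau$. We call it the \emph{feeder} of $\tau$. It is allowed to pass close to strings.

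\subsection{Mapping into a Skeleton}

For every string $T$ and every color $a$ of $\sigma_T$, introduce a \emph{private} color $(a,T)$. Let $f$ be a facet of a small simplex $\tau'$, with the boundary orientation. Define $\flux(f)$ to be the sum of the simplices carried across $f$, with a plus sign for those leaving $\tau'$ and a minus sign for those entering. Here the simplex of a string is written in its private colors, and that of a feeder in its original colors. Viewing $f$ from the other side reverses both its orientation and its flux.

Let $A(f)$ consist of the colors in $\phi(f)$ and those carried across $f$. The $(d-1)$-skeleton of any simplex is $(d-2)$-connected. Since $d\ge3$, the Hurewicz theorem identifies its homotopy group $\pi_{d-1}$ with its group of $(d-1)$-cycles. There is therefore a piecewise affine map $\lambda_f$ from $f$ to the $(d-1)$-skeleton of the simplex on $A(f)$ which equals $\phi$ on $\partial f$ and represents the chain
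\begin{equation*}
\phi_\#f-\partial\flux(f).
\end{equation*}

Now let $\tau'\subset\tau$ be small. Let $A(\tau')$ consist of the vertices of $\tau$ and the private colors of the strings meeting $\tau'$, except that we identify $(a,T)$ with $a$ whenever $T$ has an end located at $\tau$. The maps $\lambda_f$ combine to a map from $\partial\tau'$ to the $(d-1)$-skeleton on $A(\tau')$. It represents the cycle
\begin{equation}\label{eq:obstruction}
\partial\Big(\phi_\#\tau'-\sum_{f\subset\partial\tau'}\flux(f)\Big).
\end{equation}

A string passing through $\tau'$ contributes nothing to the sum. The start of a feeder cancels $\phi_\#\tau'$, and its end cancels the outflow of the distinguished node. The outflows of the other nodes are cycles. Hence \eqref{eq:obstruction} vanishes unless $\tau'$ contains a defective node, in which case we call $\tau'$ defective.

If $\tau'$ is not defective, the Hurewicz theorem extends the boundary map to a piecewise affine map $\lambda_{\tau'}$ into the $(d-1)$-skeleton on $A(\tau')$. If $\tau'$ is defective, we extend it by a cone into the $d$-skeleton.

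Up to relabeling, only boundedly many data occur for a facet. We fix one map $\lambda_f$ for each. Then only boundedly many boundary maps occur, and we fix one extension of each. In barycentric coordinates, all the maps $\lambda_{\tau'}$ thus have boundedly many affine pieces and bounded Lipschitz constants.

\subsection{Placing the Colors}

For each nonprivate color $a$, choose an independent uniform point $p_a$ in the unit ball of $\R^k$. The \emph{position} of $a$ is $Rp_a$.

A long string would cover the same set many times if its colors kept these positions, so we translate them along the string. Let $E_T$ be the linear span of the differences $p_a-p_{a'}$ for $a,a'\in\sigma_T$. It has dimension $d<k/2$, so some coordinate vector $\eta_T$ has distance at least $1/\sqrt2$ from it. We take the first such vector. If $T$ follows the path $\tau_0,\ldots,\tau_\ell$, then the position of $(a,T)$ inside $\tau_i$ is
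\begin{equation*}
Rp_a+\min(i,\ell-i)\,\eta_T.
\end{equation*}
This agrees with the identifications made at the ends of $T$.

Composing $\lambda_{\tau'}$ with the affine map given by these positions defines $G_{\tau'}:\tau'\to\R^k$. On a common facet, two such maps differ by at most $1$, and they agree on its boundary. Define $F_0$ on the facet to be their average. Extend $F_0-G_{\tau'}$ from $\partial\tau'$ to $\tau'$ by a cone, with value zero at the barycenter.

The resulting map $F_0:M\to\R^k$ is continuous and has boundedly many affine pieces on each small simplex. Since $\ell\le R$, it is bounded by $CR$ and satisfies
\begin{equation}\label{eq:lip}
|F_0(x)-F_0(y)|\la R\rho(x,y).
\end{equation}

\begin{proposition}\label{prop:overlap}
With positive probability, every unit lattice cube in $\R^k$ meets the images under $F_0$ of $\la1$ small simplices.
\end{proposition}

\begin{proof}
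A \emph{cell} is a small simplex $\tau'$ together with a subset of $A(\tau')$ having at most $d$ elements, or at most $d+1$ if $\tau'$ is defective. Its \emph{hull} is the convex hull of the corresponding positions. The set $F_0(\tau')$ lies within distance $1$ of the hulls of its cells.

Fix $z\in\Z^k$ with $|z|\le CR$, and say that a cell \emph{hits} $z$ if its hull comes within $3k$ of $z$. It suffices to show that $\la1$ cells hit $z$, except with probability smaller than a large power of $1/V$.

A cell contains private colors of at most one string. For each string, put the cells containing its private colors in one group. Group the remaining cells by the $d$-simplex of $X$ that contains them. By Proposition \ref{prop:network}, each $p_a$ is used by $\la1$ groups.

For each cell, consider the event that it hits $z$ for at least one of the $k$ possible values of $\eta_T$. This event depends on at most $d+1$ variables. By \eqref{eq:hit}, the probabilities have sum
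\begin{equation*}
\la VR^{d-1-k}+\frac VR\,R^{d-k}=2.
\end{equation*}
By Lemma \ref{lem:tail}, $\la1$ groups contain a cell that hits $z$. The group of a simplex has $\la1$ cells, so it remains to bound the number of hits within the group of a string $T$.

Condition on the points $p_a$ with $a\in\sigma_T$, which determine $\eta_T$. Set aside the $\la1$ cells lying in those $\tau_i$ that share a vertex with $\sigma_T$. Project orthogonally onto $E_T^\perp$, and let $z'$ be the image of $z$. Inside $\tau_i$, all private colors of $T$ project to a single point
\begin{equation*}
y_i=y_0+\min(i,\ell-i)\,\eta',\qquad|\eta'|\ge1/\sqrt2.
\end{equation*}

The other colors of a cell are at most $d$ vertices of $\tau_i$. Their projections are independent, lie within $CR$ of $y_i$, and have density at most $CR^{d-k}$. Their directions from $y_i$ thus have bounded density on the sphere. Since $d<\dim E_T^\perp$, the affine subspace that they span with $y_i$ comes within $3k$ of $z'$ with probability at most $C/(1+|y_i-z'|)$.

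The sum of these bounds over $i$ is $O(\log V)$, and each remaining variable is used by $\la1$ cells of the group. Lemma \ref{lem:tail} and a union bound over $T$ complete the proof.
\end{proof}

\subsection{Local Sketching}

The map $F_0$ has small overlap but need not be injective. We now add a sketch whose randomness is renewed in each unit cube of the target. It only has to separate the few pieces that meet that cube, so the collisions of Proposition \ref{prop:sketch} can be avoided.

\begin{lemma}\label{lem:local}
Let $F_0:M\to\R^k$ satisfy $|F_0(x)-F_0(y)|\le L\rho(x,y)$, where $L\ge1$. Suppose that $F_0$ is affine on each simplex of a subdivision of $X$, and that each unit lattice cube meets the images of at most $q$ of these simplices. Then some $F:M\to\R^k$ has $L(F)\le Cq^2L$.
\end{lemma}

\begin{proof}
For $z\in\Z^k$, let $\chi_z(y)=\prod_i(1-|y_i-z_i|)_+$. Then $\sum_z\chi_z=1$ and $\sum_zz\chi_z(y)=y$. Choose independent uniform points $\xi_{v,z}$ in the unit ball, and define
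\begin{equation*}
\beta_{v,z}(x)=b_v(x)\chi_z(F_0(x)),\qquad \Xi u=\sum_{v,z}u_{v,z}(z+\xi_{v,z}),\qquad F=\Xi\circ\beta.
\end{equation*}
Each vector $\beta(x)$ has boundedly many nonzero entries, and they sum to $1$. It follows that $|F-F_0|\le1$ and $|F(x)-F(y)|\le CL\rho(x,y)$. Since $\sum_z\beta_{v,z}=b_v$, we also have $|\beta(x)-\beta(y)|\ge c\rho(x,y)$.

A \emph{patch} is the intersection of a simplex of the subdivision with the preimage under $F_0$ of a unit lattice cube. Take two patches, possibly equal, whose cubes are within distance $3$. Consider the unit vectors
\begin{equation*}
u=\frac{\beta(x)-\beta(y)}{|\beta(x)-\beta(y)|},
\end{equation*}
with $x$ in the first patch and $y\ne x$ in the second. They form a semialgebraic set of dimension at most $2d$, in boundedly many coordinates, described by boundedly many polynomials of bounded degree. Such a set has a $\delta$-net of size $C\delta^{-2d}$, with $C$ independent of the coefficients \cite[Chapter 5]{YC}.

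On vectors in these coordinates whose entries sum to zero, $\Xi$ has norm at most $C$. For a fixed unit vector $u$, some entry has absolute value at least $c$, so $\Xi u$ has bounded density. The probability that $|\Xi u|\le\delta$ somewhere on the set is therefore at most $C\delta^{k-2d}\le C\delta$.

This event shares variables with those of at most $Cq^2$ other pairs of patches. By the local lemma, we can avoid all of them with $\delta=c/q^2$. Then $|F(x)-F(y)|\ge c\delta\rho(x,y)$ whenever $|F_0(x)-F_0(y)|\le3$. For all other pairs, $|F(x)-F(y)|\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:lip} and Proposition \ref{prop:overlap}, Lemma \ref{lem:local} applies with $L\la R$ and $q\la1$. Thus $L(F)\la R$, and $\eps$ was arbitrary.
\end{proof}

Lemma \ref{lem:local} uses neither orientability nor $d\ge3$. For any $M$, we may follow \cite{GG} and let $F_0$ be affine on $X$, with the vertices placed at random in a ball of radius $V^{1/(k-d)}$. Then \eqref{eq:hit} and Lemma \ref{lem:tail} give $q\la1$, and hence $L(F)\la V^{1/(k-d)}$.

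\section{Lower Bounds on Random Surfaces}\label{sec:lower}

\subsection{Decompositions into Pieces of Small Genus}

Let $\Sigma$ be a closed orientable hyperbolic surface of genus $g$, and put $N=2g-2$. Cut $\Sigma$ along $b\ge1$ disjoint simple closed geodesics into pieces $P_1,\ldots,P_p$. Suppose that $P_i$ has genus $g_i$ and $n_i$ boundary curves of total length $\ell_i$. Its \emph{complexity} is $\kappa_i=2g_i-2+n_i\ge1$. We have $\sum\kappa_i=N$, $p\le N$, and $2b\le3N$.

Fix $0<\eps<1/4$. We call the decomposition \emph{efficient} if each piece can be assigned a power of two $x_i\in[1,N]$ such that
\begin{equation}\label{eq:length}
\sum_i\ell_i/x_i\le N,
\end{equation}
and such that, apart from pieces of total complexity at most $\eps N/10$,
\begin{equation}\label{eq:light}
x_i^3\max(g_i,\sqrt N)\le N^{1-\eps}.
\end{equation}

\begin{proposition}\label{prop:random}
For all sufficiently large $g$, there is a surface of genus $g$ and injectivity radius at least $1$ with no efficient decomposition.
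\end{proposition}

We choose $\Sigma$ at random from the Weil--Petersson measure. Let $\mathcal V_{h,n}(L)$ be the volume of the moduli space in genus $h$ with boundary lengths $L=(L_1,\ldots,L_n)$, and write $\mathcal V_{h,n}=\mathcal V_{h,n}(0)$. We rely on the following facts.

\begin{theorem}\cite{Mir07,Mir13,ST,Gru,MP}\label{thm:WP}
\begin{enumerate}
\item $\mathcal V_{h,n}(L)$ is a polynomial of degree $6h-6+2n$ with nonnegative coefficients, and $\mathcal V_{h,n}(L)\le\mathcal V_{h,n}\exp(\sum L_i/2)$.
\item With $\kappa=2h-2+n$, we have $\mathcal V_{h,n}\le C^\kappa\kappa!$. Also $\mathcal V_{g,0}\ge c^NN^N$.
\item Fix a mapping class group orbit of ordered systems of $b$ curves, and a function $\Psi\ge0$ of their lengths. The expected sum of $\Psi$ over the orbit is at most
\begin{equation*}
\frac{C^N}{\mathcal V_{g,0}}\int_{\R_+^b}\Psi(L)\prod_i\mathcal V_{g_i,n_i}(L|_{\partial P_i})\,L_1\cdots L_b\,dL.
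\end{equation*}
\item The probability that the injectivity radius is at least $1$ has a positive limit as $g\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Proposition \ref{prop:random}]
Fix an orbit and the numbers $x_i$. The first fact, applied to $L/x_i$, gives
\begin{equation*}
\mathcal V_{g_i,n_i}(L|_{\partial P_i})\le x_i^{6g_i-6+2n_i}\,\mathcal V_{g_i,n_i}\,e^{\ell_i/2x_i}.
\end{equation*}
The indicator of \eqref{eq:length} is at most $\Psi=\exp(N-\sum\ell_i/x_i)$. A curve whose two sides have the numbers $x,x'$ then contributes the factor
\begin{equation*}
\int_0^\infty Le^{-L/2x-L/2x'}\,dL\le xx'.
\end{equation*}
The expected number of systems in the orbit that satisfy \eqref{eq:length} is thus at most
\begin{equation}\label{eq:orbit}
C^NN^{-N}\prod_ix_i^{3\kappa_i}\mathcal V_{g_i,n_i}.
\end{equation}

An orbit with its numbers is determined by a partition of the $2b$ sides of the curves into $p$ blocks, each labeled by $(g_i,x_i)$. Each ordered list of triples $(g_i,n_i,x_i)$ gives $(2b)!/\prod n_i!$ ordered partitions. Every partition arises in $p!$ orders, and the curves of a decomposition can be ordered in $b!$ ways. To bound the probability of an efficient decomposition, we may therefore sum \eqref{eq:orbit} over the admissible lists with the factor
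\begin{equation*}
\frac{(2b)!}{b!\,p!\prod n_i!}\le\frac{C^NN^{b-p}}{\prod n_i!}.
\end{equation*}

There are at most $(C\log N)^N$ lists. The second fact gives $\mathcal V_{g_i,n_i}/n_i!\le C^{\kappa_i}g_i^{2g_i}$, where $0^0=1$. Since $b-p-N=-\sum(2g_i+(n_i-2)/2)$, the probability is at most
\begin{equation*}
(C\log N)^N\max\prod_i\Phi_i,\qquad
\Phi_i=\Big(\frac{x_i^3g_i}N\Big)^{2g_i}\Big(\frac{x_i^3}{\sqrt N}\Big)^{n_i-2}.
\end{equation*}

Suppose \eqref{eq:light} holds for $P_i$. If $n_i\ge2$, then $\Phi_i\le N^{-\eps\kappa_i}$. If $n_i=1$, then
\begin{equation*}
\Phi_i=\Big(\frac{x_i^3g_i}N\Big)^{\kappa_i}\frac{g_i}{\sqrt N}\le2^{\kappa_i}N^{-\eps\kappa_i}.
\end{equation*}
For the remaining pieces, $\Phi_i\le N^{4\kappa_i}$. Hence $\prod\Phi_i\le2^NN^{-\eps N/2}$, and the probability tends to zero. The fourth fact completes the proof.
\end{proof}

\subsection{Complexity Lost by Cutting}

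We will cut $\Sigma$ by the walls of a grid in $\R^k$. These cuts form a graph rather than a family of disjoint curves, and we need to bound the complexity that is lost at its vertices.

Lift the holonomy of $\Sigma$ to $SL_2(\R)$, and let $E$ be the associated flat $\R^2$-bundle. The holonomy of an essential closed curve has no eigenvalue $1$, so the homology of that curve with coefficients in $E$ vanishes. Computing Euler characteristics gives $\dim H_1(\Sigma;E)=2N$, and $\dim H_1(P_i;E)=2\kappa_i$ for a piece with geodesic boundary. For an open set $P\subset\Sigma$, let $U(P)$ be the image of $H_1(P;E)$ in $H_1(\Sigma;E)$.

\begin{lemma}\label{lem:cut}
Let $Z$ be a relatively closed subset of $P$ which is the disjoint union of finitely many smooth circles and a piecewise smooth graph with $m$ edges. The edges may end on $\partial P$. Then
\begin{equation*}
\dim U(P\setminus Z)\ge\dim U(P)-2m.
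\end{equation*}
\end{lemma}

\begin{proof}
Represent classes by cycles in $P$ that are transverse to $Z$ and miss its vertices. Each crossing has a signed weight in a fiber of $E$. By adding boundaries, we may slide any part of this weight along its edge or circle.

Requiring the total weight on every edge to vanish imposes at most $2m$ linear conditions. When they hold, all crossings with edges can be removed. On a null-homotopic circle, the total weight vanishes automatically, since the circle bounds a disk in $\Sigma$. On an essential circle with holonomy $A$, sliding a weight $w$ once around changes the total by $(A-I)w$. Since $A-I$ is invertible, these crossings can be removed as well.
\end{proof}

\subsection{Cutting with a Random Grid}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\eps=\delta/4k$, and take $\Sigma$ from Proposition \ref{prop:random}. The product in the theorem contains an isometric copy of $\Sigma$. By Proposition \ref{prop:D}, it therefore suffices to rule out a map $F:\Sigma\to\R^k$ with
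\begin{equation*}
\rho(x,y)\le|F(x)-F(y)|\le R\rho(x,y),\qquad R=N^{(1-\delta)/(k-2)}.
\end{equation*}
We will use such a map to construct an efficient decomposition.

Fix a geodesic triangulation of $\Sigma$ with at most $CN$ triangles, whose sizes and angles are bounded above and below. Replace $F$ by a smooth $2R$-Lipschitz map within distance $1$ of it. Every unit ball of $\R^k$ then meets the images of at most $C$ triangles. This is the only way in which we use the lower bound on $F$.

\medskip\noindent\emph{Heavy cubes.}
Let $s_j=2^{-j}R$, and let $J$ be the largest integer with $8^J\le N^{1/2-2\eps}$. For $0\le j\le J$, call a closed cube of side $s_j$, in any position, \emph{heavy} if the preimage of its interior has total genus greater than $8^{-j}N^{1-2\eps}$. Call it \emph{light} otherwise. The threshold is at least $\sqrt N$.

The preimage of a cube of side $s$ meets at most $C(1+s)^k$ triangles, so its genus is at most $C(1+s)^k$. For large $N$, every heavy cube thus has side at least $2$. Moreover,
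\begin{equation*}
s_J^k\le CN^{\frac k{k-2}-\frac k6}\le CN^{7/30},
\end{equation*}
so no cube of side $s_J$ is heavy.

Let $\Omega_0=F(\Sigma)$. For $1\le j\le J$, let $\Omega_j$ be the union of all heavy cubes of side $s_{j-1}$. The genera of disjoint open sets sum to at most $g$, so a maximal disjoint family of these cubes has at most $8^jN^{2\eps}$ members. Hence $\Omega_j$ can be covered by $C8^jN^{2\eps}s_j^k$ unit balls, and this also holds for $j=0$. Fix such a cover, and let $a_{j,\tau}$ be the number of its balls met by the image of the triangle $\tau$. Then
\begin{equation}\label{eq:capacity}
\sum_\tau a_{j,\tau}\le C8^jN^{2\eps}s_j^k.
\end{equation}

\medskip\noindent\emph{Choosing the grid.}
Take nested cubical grids $\mathcal G_j$ of side $s_j$, with a common uniformly random rotation and offset. Their walls form $k$ families of parallel hyperplanes. Almost surely, $F$ and its restrictions to the edges and vertices are transverse to all faces of the grids. Let $\Lambda_j$ be the length of the preimage of the walls of $\mathcal G_j$. The coarea formula gives $\E\Lambda_j\le C2^jN$.

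Call $\tau$ a \emph{$j$-hole} if $F(\tau)\cap\Omega_j$ meets the codimension-two skeleton of $\mathcal G_j$. Set
\begin{equation*}
m_j=\sum_{j\text{-holes }\tau}\Big(1+\#\{x\in\partial\tau:F(x)\text{ lies on a wall of }\mathcal G_j\}\Big).
\end{equation*}
To estimate $\E m_j$, fix $\tau$ and write $a=a_{j,\tau}$ and $s=s_j$. We may assume $a\ge1$, in which case $s\ge1$. The probability that $\tau$ is a $j$-hole is at most $\min(1,Ca/s^2)\le C\sqrt a/s$.

The bound $C\sqrt a/s$ remains true if the offset of one family is set so that a wall passes through a given point $y$, while the rotation and the other offsets stay uniform. To see this, we may assume $\sqrt a\le s$. The balls with centers within $\sqrt a$ of $y$ can meet the skeleton only if a wall of another family meets $B(y,2\sqrt a)$. This has probability at most $C\sqrt a/s$. Each remaining ball meets a wall of the distinguished family with probability at most $C/\sqrt a$, by the random rotation. Given the rotation, it meets each other family independently with probability at most $C/s$. The remaining balls thus contribute at most $Ca/(\sqrt a\,s)$, as claimed.

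The curve $F(\partial\tau)$ has length at most $CR$. Integrating over the offset of each family by the area formula, we find that the expected contribution of $\tau$ to $m_j$ is at most $C(R/s)\sqrt a/s$. By Cauchy--Schwarz and \eqref{eq:capacity},
\begin{equation*}
\E m_j\le C2^j\big(N\cdot8^jN^{2\eps}s_j^{k-2}\big)^{1/2}=CN^{1+\eps-\delta/2}\,2^{j(7-k)/2}.
\end{equation*}
Since $k\ge7$, Markov's inequality lets us fix a grid with
\begin{equation}\label{eq:goodgrid}
\sum_{j\le J}m_j=o(N),\qquad\sum_{j\le J}2^{-j}\Lambda_j\le CN\log N.
\end{equation}

\medskip\noindent\emph{Subdividing the heavy cubes.}
Declare all cubes of $\mathcal G_0$ to be \emph{active}, and recursively declare the children of each heavy active cube to be active. Let $Y_0=\Sigma$. For $j\ge1$, let $Y_j$ be the preimage of the interiors of the heavy active cubes of $\mathcal G_{j-1}$. Thus $Y_{J+1}$ is empty.

Let $Y_j'$ be obtained from $Y_j$ by removing the preimage of the walls of $\mathcal G_j$. It is the disjoint union of $Y_{j+1}$ and the preimages of the interiors of the light active cubes of $\mathcal G_j$. We claim that
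\begin{equation}\label{eq:loss}
\dim U(Y_j')\ge\dim U(Y_j)-Cm_j.
\end{equation}

Let $Z\subset Y_j$ consist of the parts in $Y_j$ of the edges of the $j$-holes, together with the preimage of the walls outside these holes. Outside the holes, this preimage cannot branch or reach $\partial Y_j$, since either event would give a point of $\Omega_j$ on the codimension-two skeleton. It therefore consists of circles and of arcs whose endpoints are counted by $m_j$. Thus $Z$ is a union of circles and a graph with at most $Cm_j$ edges. Each component of $Y_j\setminus Z$ lies in $Y_j'$ or in a triangle, so Lemma \ref{lem:cut} proves \eqref{eq:loss}.

We started from $\dim U(Y_0)=2N$. By \eqref{eq:goodgrid} and \eqref{eq:loss}, the spaces $U(F^{-1}(\operatorname{int}Q))$, as $Q$ ranges over the light active cubes, together span a space of dimension $2N-o(N)$.

\medskip\noindent\emph{The decomposition.}
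Shrink these preimages slightly so that they are disjoint compact surfaces. Discard the components contained in disks, fill in the disks bounded by null-homotopic boundary curves of the others, and discard the resulting annuli. The discarded components have $U=0$.

Replace the remaining boundary curves by geodesics. This preserves genus and does not increase length. No component is all of $\Sigma$, because the cubes are light. We obtain a decomposition of $\Sigma$ in which the pieces coming from light active cubes have total complexity $N-o(N)$.

Let $\lambda$ be a power of two comparable to $\log^2N$. Give a piece coming from a cube of $\mathcal G_j$ the number $x_i=2^j\lambda$. Since $g_i\le8^{-j}N^{1-2\eps}$ and $8^j\le N^{1/2-2\eps}$, it satisfies \eqref{eq:light}. Give every other piece the largest power of two not exceeding $N$. By \eqref{eq:goodgrid},
\begin{equation*}
\sum_i\frac{\ell_i}{x_i}\le C\sum_{j\le J}\Lambda_j\Big(\frac1{2^j\lambda}+\frac1N\Big)=o(N).
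\end{equation*}
The decomposition is therefore efficient, contrary to the choice of $\Sigma$.
\end{proof}

\end{document}
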